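# A Short Proof That Stable Submodels Form a Valuation Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

The submodel decomposition of Lee, Marinescu, and Dechter splits an influence diagram into smaller decision problems called stable submodels. Its main theorem says that these submodels generate a valuation algebra. We prove the theorem by writing a submodel as a set of entries of a single type. Combination is then set union, and projection is one conditional expectation per entry. One three-part lemma replaces the six lemmas of the original proof, and no graph separation argument is needed. The proof covers every influence diagram, with or without perfect recall. The published operations admit several readings, and we follow the one that the original proof presupposes. We also show that the statement is false under the obvious alternatives, including the one that reapplies the published utility formula to its own output.

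## Introduction

Influence diagrams (IDs) (Howard and Matheson 1981) describe a sequential decision problem by a directed acyclic graph of chance variables, decisions, and utility functions. Limited memory influence diagrams (LIMIDs) (Lauritzen and Nilsson 2001) drop the assumption that the decision maker remembers the past. We use the term ID for both.

Local computation in such models is usually justified by the axioms of a valuation algebra (Shenoy and Shafer 1990; Kohlas and Shenoy 2000). Jensen, Jensen, and Dittmer (1994) compute with pairs of probability and utility potentials. Mauá, de Campos, and Zaffalon (2012) use sets of such pairs for LIMIDs and marginalize them element by element. Lazy propagation (Madsen and Jensen 1998; Madsen and Nilsson 2001) keeps potentials as sets of functions and combines them by union.

Lee, Marinescu, and Dechter (2021), hereafter LMD, take whole submodels as valuations. Their Theorem 1 states that the stable submodels of an ID generate a valuation algebra. Their proof, the only one we know, checks the axioms in six lemmas (Lemmas 3–8). It analyzes relevant variables to obtain the domain of a combination, distinguishes three cases for transitivity, and compares tuples component by component for distributivity.

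**Contribution:** We give one projection formula for all components of a submodel and derive the axioms from set union and the tower property of conditional expectation. No result of LMD is used. Sets of functions are borrowed from lazy propagation, and LMD already observe that projection acts on each function separately. What we add is the common formula, the resulting proof, and a repair to the projection of utilities. The published utility formula discards information that a second projection needs, so iterating it literally violates transitivity. Our entries retain that information and still determine the published tables.

## Background

### Influence Diagrams

An ID has chance variables $\mathbf X$ and decision variables $\mathbf D$, all with finite ranges. It has probability functions $P_k(X_k\mid \mathrm{pa}(X_k))$ and utility functions $U_k(\mathrm{pa}(U_k))$, where $\mathrm{pa}$ denotes parents. The parents of a set are the parents of its members. Fix an arbitrary strategy, and let $P$ be the joint distribution that it induces on $\mathbf X\cup\mathbf D$.

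Let $g$ be a real- or vector-valued function of the variables, and let $\mathbf S\subseteq\mathbf X\cup\mathbf D$. The value of $\mathbb E[g\mid\mathbf S]$ at a configuration $s$ is the mean of $g$ over the full configurations extending $s$. The mean is weighted by $P$ if $P(s)>0$ and is uniform otherwise. Then, at every configuration,

$$
\begin{aligned}
\mathbb E[g\mid\mathbf S]&=g &&\text{if $g$ depends only on }\mathbf S,\\
\mathbb E\big[\mathbb E[g\mid\mathbf S]\mid\mathbf T\big]&=\mathbb E[g\mid\mathbf T] &&\text{if }\mathbf T\subseteq\mathbf S.
\end{aligned}\tag{1}
$$

The first identity averages a constant. The second is the usual tower property at any $t$ with $P(t)>0$. If $P(t)=0$, every $s$ extending $t$ also has probability zero, and the identity is the tower property of the uniform distribution.

### Valuation Algebras

A valuation algebra (Kohlas and Shenoy 2000) is a set of objects $\phi$, each with a set of variables $d(\phi)$ called its domain. It has a combination $\otimes$ and projections $\Downarrow_{\mathbf Y}$ that satisfy six axioms.

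- **A1.** Combination is commutative and associative. Each domain $\mathbf S$ has an element $e_{\mathbf S}$, with that domain, such that $e_{\mathbf S}\otimes\phi=\phi$ whenever $d(\phi)=\mathbf S$.
- **A2.** $d(\phi\otimes\psi)=d(\phi)\cup d(\psi)$.
- **A3.** $d(\Downarrow_{\mathbf Y}\phi)=\mathbf Y\cap d(\phi)$, $\;\Downarrow_{d(\phi)}\phi=\phi$, and $\;\Downarrow_{\mathbf Y}\phi={\Downarrow_{\mathbf Y\cap d(\phi)}}\phi$.
- **A4.** $\Downarrow_{\mathbf Z}(\Downarrow_{\mathbf Y}\phi)={\Downarrow_{\mathbf Y\cap\mathbf Z}}\phi$.
- **A5.** $\Downarrow_{d(\phi)}(\phi\otimes\psi)=\phi\otimes(\Downarrow_{d(\phi)}\psi)$.
- **A6.** $e_{\mathbf S}\otimes e_{\mathbf T}=e_{\mathbf S\cup\mathbf T}$.

### Stable Submodels

A submodel consists of variables, a set $\mathbf D'$ of decisions to be optimized, probability functions, utility functions, and precedence pairs $X\prec X'$. Its domain is the set of all variables occurring in it, including any earlier decisions that it observes. Its graph has the arcs given by its functions and the informational arcs from its variables into $\mathbf D'$.

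LMD select the variables of a submodel by graph separation. An unobserved variable is dropped when it is not an ancestor of the submodel's utilities, or is d-separated from them given $\mathrm{pa}(\mathbf D')$. The submodel is *stable* if no unobserved outside decision remains.

Along a decision order $\mathcal O_D$, stable submodels $\mathcal M_T,\dots,\mathcal M_1$ are split off from last to first. Each leaves behind a new utility function on its *interface*, the observed variables that have no probability function in it. We treat these new functions like any other utility. The neutral submodel $e_{\mathbf S}$ has the variables $\mathbf S$ and nothing else. (We omit the zero utilities that LMD attach to it as placeholders.)

Projection on $\mathbf Y$ deletes the variables outside $\mathbf Y$, their probability functions, and the pairs that mention them. Functions with scope inside $\mathbf Y$ are unchanged. With $\mathbf A_k$ denoting the ancestors of $U_k$, the other functions become

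$$
P_k^{\mathbf Y}=\frac{\sum_{\mathrm{pa}(X_k)\setminus\mathbf Y}P(X_k,\mathrm{pa}(X_k))}{\sum_{\mathrm{pa}(X_k)\setminus\mathbf Y}P(\mathrm{pa}(X_k))},\tag{2}
$$

$$
U_k^{\mathbf Y}=\sum_{\mathbf A_k\setminus\mathbf Y}U_k\,P(\mathbf A_k\setminus\mathbf Y\mid\mathbf B_k),
\qquad
\mathbf B_k=\mathbf Y\cap\mathrm{pa}\big((\mathbf A_k\setminus\mathbf Y)\cup\{U_k\}\big).\tag{3}
$$

These are Eqs. (18) and (19) of LMD, with the misprinted summation range of the latter corrected. Three points need to be fixed before the operations can be composed. In each case we follow the original proof.

- **C1.** Combination is componentwise union, as stated in LMD's proof of their Lemma 4.
- **C2.** Projection acts on each function separately, as stated in the proof of their Lemma 8. Accordingly, ancestors and parents in (3) refer to the stable submodel from which $U_k$ comes.
- **C3.** A projected function is determined by the original function and the variables eliminated from it, as the proof of their Lemma 7 presupposes. After several projections, its table is thus (2) or (3), with $\mathbf Y$ the intersection of the sets used.

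We realize C3 by an operation on tables, so that it becomes a consequence of (1).

## Valuation Algebra Over Submodels

### Submodels as Sets of Entries

**Definition 1 (Entries).** *An entry is a tuple $(n,\mathbf H,\mathbf R,g)$. It consists of a name $n$, two sets of variables called the head $\mathbf H$ and the tail $\mathbf R$, and a table $g$ depending only on $\mathbf R$. A stable or neutral submodel is the set containing one entry for each of its components:*

| Name | Head | Tail | Table |
|---|---|---|---|
| variable $X$ | $\{X\}$ | $\emptyset$ | $0$ |
| membership $D\in\mathbf D'$ | $\{D\}$ | $\emptyset$ | $0$ |
| pair $X\prec X'$ | $\{X,X'\}$ | $\emptyset$ | $0$ |
| probability function $P_k$ | $\{X_k\}$ | $\mathrm{pa}(X_k)$ | the vector $P_k(\cdot\mid\mathrm{pa}(X_k))$ |
| utility function $U_k$ | $\emptyset$ | $\mathbf A_k$ | $U_k$ |

*The domain $d(\phi)$ of a set of entries is the set of variables that have a variable entry in $\phi$.*

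Eliminating a head variable removes the entry, while eliminating a tail variable averages its table.

**Definition 2 (Operations).** *For sets of entries, let $\phi\otimes\psi=\phi\cup\psi$ and*

$$
\Downarrow_{\mathbf Y}\phi=\Big\{\big(n,\ \mathbf H,\ \mathbf R\cap\mathbf Y,\ \mathbb E[g\mid\mathbf R\cap\mathbf Y]\big)\ :\ (n,\mathbf H,\mathbf R,g)\in\phi,\ \mathbf H\subseteq\mathbf Y\Big\}.\tag{4}
$$

*Let $\mathbb D_{\mathcal O_D}$ be the family of all subsets of $\bigcup_t d(\mathcal M_t)$. Let $\mathbb M_{\mathcal O_D}$ be the closure under both operations of the submodels $\mathcal M_t$ and $e_{\mathbf S}$, for $\mathbf S\in\mathbb D_{\mathcal O_D}$.*

The condition $\mathbf H\subseteq\mathbf Y$ deletes exactly the components that LMD delete. We check that (4) also yields their tables.

**Proposition 1.** *Project a stable submodel on $\mathbf Y$ by (4). Wherever (2) and (3) are defined, a surviving entry of $P_k$ has the table $P_k^{\mathbf Y}$, and the new table $g'$ of $U_k$ satisfies $\mathbb E[g'\mid\mathbf B_k]=U_k^{\mathbf Y}$.*

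*Proof.* Since $P(X_k,\mathrm{pa}(X_k))=P_k\cdot P(\mathrm{pa}(X_k))$, Eq. (2) is the conditional expectation of the vector $P_k(\cdot\mid\mathrm{pa}(X_k))$ given $\mathrm{pa}(X_k)\cap\mathbf Y$.

Every parent of $U_k$ lies in $\mathbf A_k\setminus\mathbf Y$ or in $\mathbf B_k$, so Eq. (3) is $\mathbb E[U_k\mid\mathbf B_k]$. We have $g'=\mathbb E[U_k\mid\mathbf A_k\cap\mathbf Y]$ and $\mathbf B_k\subseteq\mathbf A_k\cap\mathbf Y$, so (1) gives the claim. □

The set $\mathbf B_k$ depends on $\mathbf Y$ only through the tail $\mathbf A_k\cap\mathbf Y$. Each entry therefore determines its published table. In particular, every identity between sets of entries is also an identity between the corresponding variables, precedence pairs, and tables (2) and (3).

### Proof of the Axioms

**Theorem 1.** *For every ID and decision order $\mathcal O_D$, the system $\langle\mathbb M_{\mathcal O_D},\mathbb D_{\mathcal O_D},\otimes,\Downarrow\rangle$ is a valuation algebra.*

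Looking only at the variable entries in Definition 2 gives

$$
d(\phi\otimes\psi)=d(\phi)\cup d(\psi),\qquad d(\Downarrow_{\mathbf Y}\phi)=\mathbf Y\cap d(\phi).\tag{5}
$$

All heads and tails of a stable or neutral submodel lie in its domain. By (4) and (5), both operations preserve this property, so it holds throughout $\mathbb M_{\mathcal O_D}$.

**Lemma 1 (Laws of Projection).** *For $\phi,\psi\in\mathbb M_{\mathcal O_D}$ and all sets of variables $\mathbf Y,\mathbf Z$:*

*(a) $\Downarrow_{\mathbf Y}(\phi\otimes\psi)=(\Downarrow_{\mathbf Y}\phi)\otimes(\Downarrow_{\mathbf Y}\psi)$;*

*(b) $\Downarrow_{\mathbf Z}(\Downarrow_{\mathbf Y}\phi)={\Downarrow_{\mathbf Y\cap\mathbf Z}}\phi$;*

*(c) $\Downarrow_{d(\phi)}\phi=\phi$.*

*Proof.* (a) Eq. (4) treats each entry separately, so it commutes with union.

(b) On either side, an entry survives exactly when $\mathbf H\subseteq\mathbf Y\cap\mathbf Z$, and its tail becomes $\mathbf R\cap\mathbf Y\cap\mathbf Z$. The two tables agree by the tower property in (1).

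(c) Since $\mathbf H\cup\mathbf R\subseteq d(\phi)$, every entry survives with the same tail and the table $\mathbb E[g\mid\mathbf R]=g$. □

*Proof of Theorem 1.* Union is commutative and associative, and $e_{\mathbf S}$ is the set of variable entries for $\mathbf S$. This gives A1 and A6. Eq. (5) gives A2 and the first part of A3. The second part of A3 is (c). The third follows from (c) and (b):

$$
\Downarrow_{\mathbf Y}\phi={\Downarrow_{\mathbf Y}}(\Downarrow_{d(\phi)}\phi)={\Downarrow_{\mathbf Y\cap d(\phi)}}\phi.
$$

Axiom A4 is (b). Axiom A5 is (a) with $\mathbf Y=d(\phi)$, followed by (c). □

By (a) and (b), every element of $\mathbb M_{\mathcal O_D}$ is a union of single projections of stable and neutral submodels. Proposition 1 therefore applies to all of its entries, which establishes C3.

## Other Readings of the Operations

This section is not needed for the proof. It shows that the obvious alternatives to C1–C3 make the theorem false. We begin with C3.

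**Example 1 (Reapplying the utility formula).** Take a chain $D\to C_1\to C_2\to C_3$ with binary chance variables and the single utility $U(C_1,C_3)=C_1$. The whole diagram is one stable submodel. Let $C_1$ and $C_3$ be fair coins regardless of their parents, and let $C_2=C_1$.

For $\mathbf Y=\{C_2,C_3\}$, Eq. (3) has $\mathbf B=\{C_3\}$ and gives $\mathbb E[C_1\mid C_3]=\tfrac12$. Any further averaging of this table gives $\tfrac12$. For $\mathbf Y=\{C_2\}$, however, Eq. (3) has $\mathbf B=\{C_2\}$ and gives $\mathbb E[C_1\mid C_2]=C_2$. Thus A4 fails if (3) is applied to its own output. Under (4), the intermediate entry stores $\mathbb E[C_1\mid C_2,C_3]=C_2$, and both routes give $C_2$.

The stored table can thus be larger than (3). The two coincide when a stable submodel is projected on its interface, which is where LMD define their messages. Indeed, interface variables are roots of the submodel's graph. Each retained ancestor has a child in $\mathbf A_k\cup\{U_k\}$, and that child is not a root, so it lies outside $\mathbf Y$. Hence $\mathbf B_k=\mathbf A_k\cap\mathbf Y$.

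**Example 2 (Recomputing relevance).** In place of C1, LMD's Definition 7 could be read as pooling the decisions and utilities and then selecting the relevant variables afresh. Take a three-stage LIMID with $\mathrm{pa}(D_t)=\{S_t\}$ and utilities $U_t(S_t,D_t)$ for $t=1,2,3$. Let $\mathrm{pa}(S_2)=\{S_1,D_1\}$ and $\mathrm{pa}(S_3)=\{S_2,D_2,C\}$, where $C$ is a chance root.

Then $d(\mathcal M_3)=\{S_3,D_3\}$ and $d(\mathcal M_1)=\{S_1,D_1,S_2\}$. The utilities of $\mathcal M_1$ are $U_1$ and the function $V(S_2)$ left by $\mathcal M_2$. The pooled decisions $D_1,D_3$ have parents $S_1,S_3$. The variable $C$ is an ancestor of $U_3$, and the path $C\to S_3\leftarrow S_2\to V$ is active given these parents. So $C$ belongs to the recomputed combination but to neither domain, and A2 fails.

**Example 3 (Recomputing ancestors).** In the same LIMID, let $S_1=S_2=S_3$ be one fair bit and let $U_3=S_3$.

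Suppose that, in place of C2, ancestors are taken in the whole ID. Projecting $\mathcal M_3$ on $\{S_1\}$ then turns $U_3$ into $S_1$. Projecting it on $\{S_1\}\cap d(\mathcal M_3)=\emptyset$ gives $\tfrac12$, so A3 fails.

Suppose instead that ancestors are taken in whichever submodel is being projected. Projecting $\mathcal M_1\otimes\mathcal M_2\otimes\mathcal M_3$ on $\{S_1\}$ again turns $U_3$ into $S_1$. Projecting first on $\{S_1,S_3,D_3\}$ leaves $S_3$ without parents, by (2). Then $S_1$ is no longer an ancestor of $U_3$, and a second projection on $\{S_1\}$ gives $\tfrac12$. So A4 fails.

## Conclusion

The valuation algebra over stable submodels follows from set union and the tower property. The theorem holds for all IDs and LIMIDs under C1–C3, for any fixed strategy and without positivity assumptions. It fails if the published utility formula is iterated literally, and storing each utility's conditional expectation on its retained ancestors repairs this.

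Our proof never uses stability, so the axioms alone do not certify that policies optimized within submodels are globally optimal. That claim and the running-time bound, which LMD state without proof as Proposition 2 and Theorem 2, are not addressed here.
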